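# Spurious committors from detached targets in Pharos

Claude

*Autonomous unpublished manuscript*

## Abstract

Pharos learns the committor from short controlled trajectories with a pathwise loss whose only stationary point, for nondegenerate noise, is the committor. Training, however, detaches the target, and its authors leave open whether the committor is then the only fixed point. Here we show that it need not be, for frozen sampling laws with exact expectations, exact time integration and no function approximation. For elliptic or underdamped Langevin dynamics on a bounded connected region of configurations, we determine all possible spurious fixed points among bounded candidates with bounded Kolmogorov residual. A wrong candidate is fixed under some sampling law of full support if and only if its residual changes sign. The law is a countable mixture involving steered simulations, and the result holds however small the detached fraction of the target is. We then give an example without any control: two damped oscillators with different frictions, started out of equilibrium. On square-integrable candidates, the detached update converges to a wrong function for one initial law and is unstable at the committor for another, at every target averaging rate.

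## 1 Introduction

The committor is the probability that a stochastic system enters a product basin before a reactant basin. It locates transition states and determines reaction rates [1]. Since trajectories that commit can be very long, it is often learned from consistency relations along short segments.

Pharos, introduced by He et al. [2], uses a relation that the committor satisfies on every path. Segments generated under different controls can therefore share a replay buffer without importance weights. For nondegenerate noise, locally bounded drift and initial laws of full support, He et al. prove that the committor is the only stationary point of their loss [2, Prop. S1].

This guarantee concerns the full gradient. The algorithm instead treats the value at the end of each segment as a constant target. He et al. observe that the committor is a fixed point of this update and state that they do not prove uniqueness [2, Sec. S1.2]. Uniqueness is plausible. It holds for the detached semigroup update [3] and for several other stop-gradient methods in function space [4], and the classical counterexamples to temporal-difference learning need a restricted function class [5, 6].

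Here we show that the guarantee does not extend to the detached update, and we identify how completely it fails. For the bounded systems we consider, only subsolutions and supersolutions of the backward Kolmogorov equation are excluded as spurious fixed points. We also show that removing the control does not restore the guarantee.

## 2 Results

### The detached update

The reference dynamics is $dZ_t=b(Z_t)\,dt+\sigma\,dW_t$, with generator $\mathcal L$. Let $\Omega$ be the complement of two disjoint closed basins $A$ and $B$, let $\tau$ be the exit time from $\Omega$, and let $q$ be the committor. A training segment follows the drift $b+\sigma u_t$ until time $S=\tau\wedge T$. For a candidate $f$, set

$$
N(f)=f(Z_0)+\int_0^S\nabla f(Z_t)^\top\sigma\,(u_t\,dt+dW_t),\qquad R(f)=f(Z_S)-N(f),
$$

where $f(Z_S)$ is the label $\mathbf 1_B(Z_S)$ if a basin has been reached. Under a sampling law $P$, the Pharos loss is $\mathcal J_P(f)=\mathbb E_P[R(f)^2]$. We study the updates

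$$
U^\alpha_P(f)[\eta]=\mathbb E_P\Big[R(f)\big(N(\eta)-\alpha\,\eta(Z_T)\mathbf 1_{\tau>T}\big)\Big],\qquad 0\le\alpha\le1. \tag{1}
$$

At $\alpha=1$, this is minus one half of the derivative of $\mathcal J_P$ in the direction $\eta$. At $\alpha=0$, it is the detached update of Pharos. Intermediate values blend the two, as in Baird's residual algorithms [5].

We call $f$ a *fixed point* if (1) vanishes in every direction, and *spurious* if also $f\ne q$. A moving average of the target does not change the fixed points.

### Every residual that changes sign gives a fixed point

Consider an elliptic diffusion or underdamped Langevin dynamics on a bounded connected region of configurations. Let $f\ne q$ be a bounded candidate with the correct boundary values and bounded residual $\mathcal Lf$. Theorem S1 shows that, for every $T>0$ and $\alpha<1$,

$$
f\text{ is a fixed point for some sampling law of full support}\iff\mathcal Lf\text{ takes both signs.}
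$$

Such a law can be obtained from any given buffer by adding countably many steered simulations, with suitable weights.

A spurious fixed point can therefore take values in $[0,1]$ and agree with any prescribed smooth probability function on a compact subset of $\Omega$. The threshold in $\alpha$ is exact. If the original buffer satisfies the hypotheses of [2, Prop. S1], then the same enlarged buffer has $q$ as its only fixed point at $\alpha=1$.

### Unbiased sampling can make the committor unstable

The second example uses no steering. This case is central to Pharos, whose default sampler targets $B$ with the predicted probability and $A$ otherwise. With the exact committor and unscaled control, it generates

$$
q(z)\,\mathbb P_z(\,\cdot\mid B\text{ first})+(1-q(z))\,\mathbb P_z(\,\cdot\mid A\text{ first})=\mathbb P_z ,
$$

which is the unbiased law.

Our system has a strongly damped reaction coordinate in a harmonic intermediate well, and an independent, weakly damped vibration. Some segments start in the well. The others start at high energy and fall into it at time $T/2$.

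Theorem S2 shows that, for one proportion of the two populations, repeated exact minimization of the detached loss can converge to a spurious fixed point. For a larger share of high-energy starts, the committor is exponentially unstable at every target averaging rate. On the same data, the undetached loss has no spurious stationary point and the ordinary semigroup iteration converges.

The mechanism is a mismatch of lags. Consider an error that is linear in the position and velocity of the vibration. Its position coefficient is fitted at the start of a segment, with lag $T$. Its velocity coefficient also enters the stochastic integral, so late arrivals fit it with lags below $T/2$. Propagation over any one lag is a contraction. The update takes its two rows from different lags, and the resulting matrix can have an eigenvalue above one.

## 3 Discussion

A residual that vanishes on every path makes the committor a fixed point under every sampling law. Once the target is detached, this property implies neither uniqueness nor stability. Any such guarantee must restrict the system or the sampling law. Remark S1 records one sufficient restriction.

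Our results concern frozen sampling laws and do not show that the trained models in [2], which were checked against shooting, are inaccurate. The buffers in Theorem S1 are adversarial. The example in Theorem S2 uses two friction coefficients, and its spurious errors grow linearly in the vibration. We leave open whether unbiased sampling can produce spurious fixed points for reversible overdamped dynamics, or with a single friction coefficient.

## 4 Methods

**Sampling laws.** The drift $b$ is smooth and $\sigma$ is constant. We set the noise multiplier of [2] to one. A sampling law consists of an initial law $\mu$ on $\Omega$ and an adapted control with $\int_0^S|u_t|^2dt<\infty$ almost surely. It has *full support* if $\mu$ does. The control may depend on a label drawn at time zero, so countable mixtures are sampling laws. By Girsanov's theorem, the law of the stopped path is absolutely continuous with respect to the reference law started from $\mu$. We write $\mu_t=P(Z_t\in\cdot\,,\ \tau>t)$.

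**Bounded systems.** Theorem S1 covers two cases.

- **(E)** $\sigma\sigma^\top$ is positive definite, and $\Omega$ is bounded and connected.
- **(U)** $Z=(X,V)$ follows underdamped Langevin dynamics with a smooth potential and positive masses, friction and temperature. Here $\Omega=\Omega_x\times\mathbb R^n$, with $\Omega_x$ bounded and connected.

Let $\mathcal C$ consist of the bounded Borel functions $\eta$ on $\overline\Omega$ that are $C^2$ in $\Omega$, have $\mathcal L\eta$ bounded, and satisfy $\eta(Z_t)\to\eta(Z_\tau)$ almost surely as $t\uparrow\tau$, from every starting point. It contains all smooth compactly supported functions. It also contains $q$, which is smooth in $\Omega$ by hypoellipticity [7].

Directions range over $\mathcal C$. Candidates are the elements of $\mathcal C$ equal to $\mathbf 1_B$ on $\partial\Omega$. Itô's formula gives

$$
N(\eta)=\eta(Z_S)-\int_0^S\mathcal L\eta(Z_t)\,dt,\qquad R(f)=\int_0^S\mathcal Lf(Z_t)\,dt. \tag{2}
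$$

**Steered laws.** An admissible curve is a smooth map $\Gamma:[0,T]\to\Omega$, of the form $(x,\dot x)$ in case (U). For $k>0$, let $O$ be the stationary solution of $dO=-kO\,dt+\sigma\,dW$ in case (E). In case (U), use

$$
dO^x=O^v\,dt,\qquad dO^v=(-k^2O^x-kO^v)\,dt+\sigma_v\,dW,
$$

where $\sigma_v$ is the velocity block of $\sigma$.

A *steered law* is the law of $\Gamma+O$, conditioned to start in $\Omega$ and stopped at $\tau$. It is a sampling law with smooth drift, in which a moving harmonic restraint replaces the physical force. Each $O_t$ is a nondegenerate Gaussian, and $\sup_{t\le T}|O_t|\to0$ in probability as $k\to\infty$.

**The two-oscillator system.** An oscillator with parameters $(\omega,\gamma,\varepsilon)$ solves $d\xi=G\xi\,dt+D^{1/2}dW$ in $\mathbb R^2$, where

$$
G=\begin{pmatrix}-\varepsilon\gamma&\omega\\-\omega&-\gamma\end{pmatrix},\qquad D=2\gamma\begin{pmatrix}\varepsilon&0\\0&1\end{pmatrix}.
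$$

Since $G+G^\top=-D$, the law $\mathcal N(0,I)$ is invariant and $\|e^{sG}\|\le1$ for $s\ge0$. For $\varepsilon=0$ this is underdamped Langevin dynamics in thermal units. For $\varepsilon>0$ the noise is nondegenerate.

Take $T=1$ and $Z=(Y,\xi)$, where $Y$ and $\xi$ are independent oscillators with parameters $(k,k,\varepsilon)$ and $(5\pi/3,\gamma,\varepsilon)$. From now on, $G$ and $D$ refer to $\xi$. The basins are $A=\{Y^1\le-L\}$ and $B=\{Y^1\ge L\}$. Set

$$
a=\tfrac{1+\varepsilon}2,\qquad \rho=\mathcal N\big(0,(1+\tfrac1k)I\big),\qquad\rho'=\mathcal N(0,e^{ak}I),\qquad\Lambda=\lambda/\gamma,\quad\lambda\in[4,6].
$$

We sample with $u=0$ from $\mu=(\rho+\Lambda\rho')\otimes\mathcal N(0,I)$, restricted to $\Omega$. We omit its normalization, which only rescales the loss.

**Exact refitting.** For this system, candidates and directions range over the space $H$ of functions on $\Omega$ with a weak derivative $\sigma^\top\nabla f$ and

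$$
\|f\|^2=\mathbb E[N(f)^2]=\int f^2\,d\mu+\int|\sigma^\top\nabla f|^2\,d\bar\mu<\infty,\qquad\bar\mu=\int_0^1\mu_t\,dt.
$$

Time reversal with respect to the invariant Gaussian shows that $\bar\mu$ has a density locally bounded below in $\Omega$. Hence $H$ is a Hilbert space. It contains $q$, and $N(q)=q(Z_S)$. Boundary values enter through the labels.

An *exact refit* replaces $f$ by the minimizer of $\mathbb E|f(Z_S)-N(h)|^2$ over $h\in H$. It maps the error $e=f-q$ to $\mathcal Te$, where

$$
\langle\mathcal Te,\eta\rangle=\mathbb E\big[e(Z_1)\mathbf 1_{\tau>1}N(\eta)\big]\quad\text{for all }\eta\in H. \tag{3}
$$

Thus $f$ is a fixed point of the detached update exactly when $\mathcal Te=e$. Gradient training with preconditioner $\mathcal K$ and target averaging rate $r$ is the flow

$$
\dot e=-\mathcal K(e-\mathcal T\tilde e),\qquad\dot{\tilde e}=r(e-\tilde e). \tag{4}
$$

We write $\mathcal V\subset H$ for the closed subspace of functions $\varphi(y)\cdot\xi$, with $\varphi$ valued in $\mathbb R^2$.

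# Supplementary Information

## S1 Previous guarantees and counterexamples

**Undetached objectives.** Squared residuals containing an Itô integral appear in the variance-reduced method of Zhou, Han and Lu [8] and in the diffusion loss of Nüsken and Richter [9]. Du et al. [3] prove first-order optimality for an off-policy logarithmic objective. The guarantee in [2, Prop. S1] rests on the identity

$$
\partial_s\mathcal J_P\big(f+s(q-f)\big)\big|_{s=0}=-2\mathcal J_P(f), \tag{S1}
$$

which makes every stationary point a zero of the loss.

**Detached objectives.** Shen et al. [4] characterize stationary points when the unknown function appears once outside the stop-gradient. Kobeissi and Bach [10] analyze a temporal-difference method with a martingale correction that is not differentiated. Neither covers (1), where the correction is differentiated and the target is not.

**Counterexamples.** The examples of Baird [5], Tsitsiklis and Van Roy [6] and Kolter [11] use restricted function classes. Multistep methods without importance weights can fail in the tabular setting when the sampling and target policies differ [12]. Theorem S2 uses neither a restricted class nor a change of dynamics. Its mixing of lags is reminiscent of the failure of asynchronous iterations studied by Chazan and Miranker [13].

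**Remark S1 (A sufficient condition).** The stationarity argument of [6] adapts to Pharos. With $e=f-q$, expanding squares gives

$$
-2U^0_P(f)[e]=\mathcal J_P(f)+\mathbb E[N(e)^2]-\int e^2\,d\mu_T.
$$

If $u=0$, then $\mathbb E[N(e)^2]\ge\int e^2d\mu$. If also $\mu_T\le\mu$, as for equilibrium starts, every fixed point is a zero of the loss. Theorem S2 shows that the second condition cannot be dropped.

## S2 Classification of the possible fixed points

**Theorem S1.** *Assume (E) or (U). Let $T>0$ and $\alpha\in[0,1)$, and let $f\ne q$ be a candidate.*

*(a) If $\mathcal Lf$ does not change sign, then $f$ is not a fixed point of $U_P^\alpha$ for any sampling law $P$ of full support.*

*(b) If $\mathcal Lf$ takes both signs, then for every sampling law $P_0$ there is a mixture $P=c_0P_0+\sum_{j\ge1}c_jP_j$, with $c_0>0$ and steered laws $P_j$, such that $f$ is a fixed point of $U^\alpha_P$.*

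*(c) If the directions in (b) are restricted to a $p$-dimensional subspace of $\mathcal C$, at most $p$ steered laws are needed.*

*Proof.* Write $g=\mathcal Lf$ and $\beta=1-\alpha>0$.

**Preliminaries.** The killed reference process has transition densities, by Girsanov's theorem relative to a Gaussian process. On $\{\tau>1\}$, its position at time one is a deterministic vector, plus a uniformly bounded term, plus a fixed nondegenerate Gaussian. That position lies in a bounded set, so $\sup_z\mathbb P_z(\tau>1)<1$. Hence $\sup_z\mathbb E_z\tau<\infty$.

For bounded Borel $\zeta$ on $\overline\Omega$, define

$$
\mathcal G\zeta(z)=\mathbb E_z\Big[\int_0^\tau\zeta(Z_t)\,dt+\zeta(Z_\tau)\Big].
$$

The bounded function $\eta=\mathcal G\zeta$ has two properties.

1. For $z\in\Omega$, $\eta(z)=\lim_{t\downarrow0}\mathbb E_z[\eta(Z_t);\tau>t]$. Constant bounds on $\eta$ that hold almost everywhere in $\Omega$ therefore hold everywhere in $\Omega$.
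2. Almost surely, $\eta(Z_t)\to\zeta(Z_\tau)$ as $t\uparrow\tau$ along the rationals, because Brownian martingales are continuous.

By Dynkin's formula, every $\eta\in\mathcal C$ equals $\mathcal G\zeta_\eta$, where $\zeta_\eta=-\mathcal L\eta$ in $\Omega$ and $\zeta_\eta=\eta$ on $\partial\Omega$. In particular,

$$
(f-q)(z)=-\mathbb E_z\int_0^\tau g(Z_t)\,dt, \tag{S2}
$$

so $g\not\equiv0$.

**Part (a).** By (2) and (S2), $R(f)$ and $e=f-q$ have opposite signs. Thus

$$
U_P^\alpha(f)[e]=\beta\,\mathbb E_P[R(f)e(Z_S)]-\mathcal J_P(f)\le-\mathcal J_P(f).
$$

This is negative, because $R(f)\ne0$ whenever $g(Z_0)\ne0$, an event of positive probability.

**The update as an integrable function.** Suppose now that $g$ takes both signs. Let $m$ be Lebesgue measure on $\Omega$ plus the reference exit law from some positive initial density. Define

$$
\ell_P(\zeta)=\mathbb E_P\Big[R(f)\Big((1-\alpha\mathbf 1_{\tau>T})\,\mathcal G\zeta(Z_S)+\int_0^S\zeta(Z_t)\,dt\Big)\Big].
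$$

By (2), $U^\alpha_P(f)[\eta]=\ell_P(\zeta_\eta)$. It suffices to find a mixture with $\ell_P=0$.

The functional $\ell_P$ is a finite signed measure. It is linear in $P$, and its total variation is bounded uniformly in $P$. If $\zeta$ is the indicator of an $m$-null set, then $\mathcal G\zeta=0$ throughout $\Omega$ by property 1. Absolute continuity of sampling laws then gives $\ell_P(\zeta)=0$. Hence $\ell_P\in L^1(m)$.

The main step is to find $c>0$ such that

$$
\sup_{P\text{ steered}}\ell_P(\zeta)\ge c\,\|\zeta\|_{L^\infty(m)}\quad\text{for all }\zeta. \tag{S3}
$$

**Steering separates the endpoint from the occupation measure.** Fix $\zeta$ and put $\eta=\mathcal G\zeta$. We claim that there is a set $\Omega'\subset\Omega$ of full Lebesgue measure such that

$$
\sup_{P\text{ steered}}\ell_P(\zeta)\ge T\nu(g)\,\big(\beta\eta(y)+T\nu(\zeta)\big) \tag{S4}
$$

for every $y\in\Omega'$ and every finitely supported probability measure $\nu$ on $\Omega'$.

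Extend $\zeta$ and $\eta$ by zero. The functions $\zeta^k(z)=\mathbb E\zeta(z+O_0)$ and $\eta^k(z)=\mathbb E\eta(z+O_0)$ are continuous, and converge to $\zeta$ and $\eta$ in $L^1_{\rm loc}$ as $k\to\infty$. Pass to a subsequence along which both converge almost everywhere, and let $\Omega'$ be the set where they do.

Write $\nu=\sum_i\nu_i\delta_{z_i}$, and let $\Gamma$ be a step function spending time $T\nu_i$ at $z_i$. There are admissible curves $\Gamma_n$ that converge to $\Gamma$ in measure, end at $y$, and stay a fixed distance $d_0>0$ from $\partial\Omega$. To build them, join successive positions along fixed arcs in time $O(1/n)$.

In case (U), we must also imitate resting at $z_i=(x_i,v_i)$. Divide that time interval into $n$ cycles. In each cycle, move from $x_i$ with velocity $v_i$ for a fraction $1-1/n$ of the time, and return during the remainder, staying within $O(1/n)$ of $x_i$. Velocities are unconstrained, so the pieces can be joined smoothly.

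Steer along $\Gamma_n$, and let first $n\to\infty$ and then $k\to\infty$. The event $\sup_t|O_t|<d_0$ has probability tending to one and implies $\tau>T$. Since $g$ is bounded and continuous, $R(f)\to T\nu(g)$ boundedly in probability. The other factor in $\ell_P$ is bounded. Up to a vanishing error, its expectation is

$$
\beta\eta^k(y)+\int_0^T\zeta^k(\Gamma_n(t))\,dt\longrightarrow\beta\eta(y)+T\nu(\zeta).
$$

This proves (S4).

**Proof of (S3).** Suppose that $|\zeta|\le1$ and that the supremum in (S3) is at most $\delta^2$, with $0<\delta<1$. Constants $C$ below do not depend on $\zeta$ or $\delta$. Choose $z_\pm\in\Omega'$ with $\pm g(z_\pm)\ge g_0$, where $g_0>0$ depends only on $f$.

Call $\nu$ *balanced* if $\nu(g)=0$. For balanced $\nu$, apply (S4) to the two measures that give weight $1-\delta$ to $\nu$ and weight $\delta$ to $z_\pm$. Their $g$-averages have opposite signs and size at least $\delta g_0$. Therefore

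$$
|\beta\eta(y)+T\nu(\zeta)|\le\frac{\delta}{Tg_0}+2T\delta\qquad(y\in\Omega').
$$

Let $s\in[-1,1]$ be the value of $\nu(\zeta)$ for one balanced $\nu$. Using property 1, we obtain

$$
\sup_\Omega|\beta\eta+Ts|\le C\delta,\qquad|\nu(\zeta)-s|\le C\delta\ \text{ for all balanced }\nu. \tag{S5}
$$

Set $\theta=(\zeta(z_-)-s)/g(z_-)$ and $w=\zeta-s-\theta g$. Then $|\theta|\le2/g_0$, $w(z_-)=0$, and $|\nu(w)|\le C\delta$ for balanced $\nu$.

If $z\in\Omega'$ and $g(z)\ge0$, the balanced measure on $\{z,z_-\}$ gives $z$ mass at least $g_0/(2\|g\|_\infty)$. Hence $|w(z)|\le C\delta$, in particular at $z_+$. If $g(z)<0$, pair $z$ with $z_+$ instead. We conclude that

$$
|\zeta-s-\theta g|\le C\delta\quad\text{almost everywhere in }\Omega. \tag{S6}
$$

If (S3) fails, there are functions $\zeta_n$ of norm one to which this applies with $\delta_n\to0$. Along a subsequence, $s_n\to s$ and $\theta_n\to\theta$. By (S5), $\eta_n=\mathcal G\zeta_n$ converges uniformly on $\Omega$ to the constant $-Ts/\beta$.

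Let $\tau'$ be the exit time from a small ball centered at $z\in\Omega$. The strong Markov property gives

$$
\eta_n(z)-\mathbb E_z\eta_n(Z_{\tau'})=\mathbb E_z\int_0^{\tau'}\zeta_n(Z_t)\,dt.
$$

By (S6), the limit reads $0=\mathbb E_z\int_0^{\tau'}(s+\theta g)(Z_t)\,dt$. This holds for all small balls, so $s+\theta g\equiv0$. Since $g$ is not constant, $s=\theta=0$.

Thus $\zeta_n\to0$ in $L^\infty(\Omega)$ and $\sup_\Omega|\eta_n|\to0$. By property 2, $|\zeta_n|\le\sup_\Omega|\eta_n|$ holds $m$-almost everywhere on $\partial\Omega$. This contradicts $\|\zeta_n\|_{L^\infty(m)}=1$ and proves (S3).

**Part (b).** By (S3) and the Hahn–Banach theorem, the closed convex hull of $\{\ell_P:P\text{ steered}\}$ contains the ball of radius $c$ in $L^1(m)$. We remove the closure by the iteration familiar from the open mapping theorem.

Choose $t>0$ so that $v_0=-t\ell_{P_0}$ has norm at most $c$. Given $v_j$, choose a finite mixture $Q_j$ of steered laws with $\|v_j-\ell_{Q_j}\|\le c/2$, and put $v_{j+1}=2(v_j-\ell_{Q_j})$. Then $v_0=\sum_{j\ge0}2^{-j}\ell_{Q_j}$. The law

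$$
P=\frac1{t+2}\Big(tP_0+\sum_{j\ge0}2^{-j}Q_j\Big)
$$

satisfies $\ell_P=0$.

**Part (c).** The convex cone generated by the steered $\ell_P$ is dense in $L^1(m)$. Restrict all functionals to the given directions. The image of the cone is a dense convex subset of a vector space of dimension at most $p$, so it is the whole space. Carathéodory's theorem for cones writes the restriction of $-\ell_{P_0}$ with at most $p$ generators. ∎

**Remark S2 (Scope of Theorem S1).** We have $\mathcal J_P\ge c_0\mathcal J_{P_0}$. If $q$ is the only zero of $\mathcal J_{P_0}$, it is therefore the only stationary point of $\mathcal J_P$, by (S1). We give no lower bound on $c_0$ and no uniform bound on the restraints.

Part (b) applies to every candidate $f\ne q$ that agrees with $q$ on a nonempty open set. Indeed, steering and absolute continuity show that reference paths from that set reach $\{g\ne0\}$ with positive probability. By (S2), $g$ cannot have one sign. Taking $f=q+\chi(h-q)$, with $\chi$ a smooth cutoff of compact support in $\Omega$, realizes any smooth function $h$ on a given compact set.

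## S3 Failure under unbiased sampling

**Theorem S2.** *In the two-oscillator system, let $\gamma>0$ and $\varepsilon\ge0$ be sufficiently small. Let $k$, and then $L$, be sufficiently large. Then $\mathcal T$ maps $\mathcal V$ into itself, and the following hold.*

*(a) For some $\lambda\in(4,6)$, the detached update has spurious fixed points in $H$. Exact refits converge to one of them from every initial error in $\mathcal V$ outside a proper closed subspace.*

*(b) For $\lambda=6$, $\mathcal T$ has a real eigenvalue greater than one. The flow (4) on $\mathcal V$ has an exponentially growing solution for every $r>0$ and every bounded, injective, positive self-adjoint $\mathcal K$ on $\mathcal V$.*

*(c) For all $\lambda\in[4,6]$, $q$ is the only stationary point of $\mathcal J$ in $H$. The semigroup iteration $f\mapsto\mathbb E_z[f(Z_S)]$ converges to $q$ in $L^2$ of the equilibrium law, from every $f\in H$.*

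*Proof.* Write $\mathbb E=\mathbb E_\rho+\Lambda\mathbb E_{\rho'}$. Paths that start outside $\Omega$ have $\tau=0$ and contribute nothing, since we extend errors and directions by zero. Choose $L$ so that $\mathbb P(\tau\le1)\le1/k$ under both $\rho$ and $\rho'$.

Put $\delta=k^{-1/2}$. Constants may depend on $\gamma$ and $\varepsilon$. The notation $o(1)$ refers to $k\to\infty$, uniformly in $\lambda\in[4,6]$ and in such $L$.

**Gaussian estimates.** The drift matrix of $Y$ is $kG_1$, where $G_1$ has nonreal eigenvalues with real part $-a$. Both singular values of $e^{sG_1}$ are therefore comparable to $e^{-as}$. Started from $\mathcal N(0,\vartheta I)$, the unstopped process has covariance

$$
\Sigma_t=I+(\vartheta-1)e^{ktG_1}e^{ktG_1^\top}. \tag{S7}
$$

Thus $I\le\Sigma_t\le(1+1/k)I$ for all $t$ under $\rho$, and for $t\ge\frac12+\delta$ under $\rho'$. In these cases the law $\nu$ of $Y_t$ satisfies

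$$
\frac{d\nu}{d\rho}\le1+\frac1k,\qquad\text{and hence}\qquad|\nu(h)-\rho(h)|\le k^{-1/2}\|h\|_{L^2(\rho)}. \tag{S8}
$$

In particular, $\mu_t\le C\mu$ for $t\ge3/4$, so $\mathcal T$ is bounded. For $t\ge7/8$ and $s\le1/8$, propagate the inequality $\mu_{t-s}\le C\mu$ for time $s$ under the killed dynamics. This gives $\mu_t\le C\mu_s$. Averaging over $s$ yields

$$
\mu_t\le C\bar\mu\qquad(7/8\le t\le1). \tag{S9}
$$

**Invariance of $\mathcal V$.** For $\eta\in H$, let $\psi(y)=\int\eta(y,\xi)\,\xi\,d\mathcal N(0,I)$ and $\eta'=\eta-\psi\cdot\xi$. Gaussian integration by parts gives $D^{1/2}\psi=\int D^{1/2}\nabla_\xi\eta\,d\mathcal N(0,I)$, so $\psi\cdot\xi\in\mathcal V$. For fixed $y$, the function $\eta'$ and its $Y$-derivatives in the noise directions are orthogonal to linear functions of $\xi$. Moreover, $D^{1/2}\nabla_\xi\eta'$ has mean zero in $\xi$.

Consider any square-integrable variable of the form

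$$
(\text{linear in }\xi_0)+\int(\text{linear in }\xi_t)\,dW^Y_t+\int(\text{independent of }\xi)\,dW^\xi_t,
$$

with coefficients adapted to $Y$. Given $Y$, each $\xi_t$ is standard Gaussian. By the Itô isometry, such a variable is orthogonal to $N(\eta')$.

The variable $N(\varphi\cdot\xi)$ has this form. So does the target $\varphi(Y_1)\cdot\xi_1\mathbf 1_{\tau>1}$, by the product rule for the independent martingales $\mathbb E[\varphi(Y_1)\mathbf 1_{\tau>1}\mid\mathcal F_t]$ and $e^{(1-t)G}\xi_t$. Hence, for $e\in\mathcal V$, the solution of (3) within $\mathcal V$ solves (3) in all of $H$.

We now identify $\varphi\cdot\xi$ with $\varphi$. Its norm is

$$
\|\varphi\|^2=\mathbb E|\varphi(Y_0)|^2+\mathbb E\int_0^S\big(\varphi\cdot D\varphi+|\sigma_Y^\top\nabla\varphi|^2\big)(Y_t)\,dt,
$$

where the noise matrix $\sigma_Y$ of $Y$ has norm $O(\sqrt k)$.

**Reduction to a $2\times2$ matrix.** Let $\Phi_s=e^{sG^\top}$, and define

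$$
F=\Big(I+D+\tfrac\Lambda2D\Big)^{-1}\Big(\Phi_1+D\int_0^1\Phi_s\,ds+\Lambda D\int_0^{1/2}\Phi_s\,ds\Big). \tag{S10}
$$

Take a smooth cutoff $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$, and set

$$
\Psi(y)=\chi(|y|/k)\,F+\big(1-\chi(|y|/k)\big)\,\Phi_{\frac12+\frac{\log|y|}{ak}},\qquad\Pi\varphi=\int\varphi\,d\rho .
$$

Then $|\Psi|\le C$ and $|\nabla\Psi|\le C/k$. The map $\Psi:\mathbb R^2\to\mathcal V$ is bounded uniformly in $k$, $\|\Pi\|\le1$, and $\Pi\Psi=F+o(1)$. We claim that

$$
\mathcal T|_{\mathcal V}=\Psi\Pi+\Delta,\qquad\|\Delta\|=o(1). \tag{S11}
$$

Take $\|\varphi\|,\|\psi\|\le1$. Put $w=\Pi\varphi$ and $h=\varphi-w$ on $\mathbb R^2$, so that $\rho(h)=0$ and $\|h\|_{L^2(\rho)}\le1$. The target equals

$$
h(Y_1)\cdot\xi_1\mathbf 1_{\tau>1}+w\cdot\xi_1-w\cdot\xi_1\mathbf 1_{\tau\le1}.
$$

The last term is $o(1)$ in $L^2$. We pair the other two with $N(\psi\cdot\xi)$.

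*The centered term.* Work under either $\rho$ or $\rho'$. We use the theorem that the maximal correlation between square-integrable functions of two jointly Gaussian vectors equals the maximal correlation between their linear functions [14]. For $Y_{1-\delta}$ and $Y_1$, the latter is $O(e^{-a\sqrt k})$. Hence, uniformly over square-integrable $j$,

$$
\big\|\mathbb E[j(Y_1)\mid\mathcal F_{1-\delta}]\big\|_2\le|\mathbb Ej(Y_1)|+o(1)\|j(Y_1)\|_2. \tag{S12}
$$

For $j=h$, the right side is $o(1)$ by (S8).

To account for stopping, let $\mathcal B=\{y:\mathbb P(\tau\le1\mid Y_1=y)>k^{-1/2}\}$. Markov's inequality gives $\mathbb P(Y_1\in\mathcal B)\le k^{-1/2}$. The part of $h(Y_1)\mathbf 1_{\tau\le1}$ with $Y_1\notin\mathcal B$ has $L^2$ norm $O(k^{-1/4})$. The other part is dominated by $j(Y_1)$ with $j=|h|\mathbf 1_{\mathcal B}$. Its mean is $O(k^{-1/4})$, and (S12) applies. Therefore

$$
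v=\mathbb E[h(Y_1)\mathbf 1_{\tau>1}\mid\mathcal F_{1-\delta}]\quad\text{satisfies}\quad\|v\cdot\xi_1\|_2=\|v\|_2=o(1).
$$

By independence of $Y$ and $\xi$, the variable $(h(Y_1)\mathbf 1_{\tau>1}-v)\cdot\xi_1$ has conditional mean zero given $\mathcal F_{1-\delta}$. Its $L^2$ norm is bounded, and it correlates only with the increment of $N(\psi\cdot\xi)$ over $[1-\delta,1]$. By (S9), that increment has second moment at most $C\delta$. The centered term thus contributes $o(1)$.

*The constant term.* The Itô isometry and the bound $|\sigma_Y^\top\nabla\Psi|\le Ck^{-1/2}$ give

$$
\begin{aligned}
\mathbb E[w\cdot\xi_1\,N(\psi\cdot\xi)]-\langle\Psi w,\psi\rangle
={}&\mathbb E\big[(\Phi_1-\Psi(Y_0))w\cdot\psi(Y_0)\big]\\
&+\mathbb E\int_0^S(\Phi_{1-t}-\Psi(Y_t))w\cdot D\psi(Y_t)\,dt+o(1).
\end{aligned} \tag{S13}
$$

By (S7), $\Psi(Y_t)\to F$ in probability under $\rho$ for all $t$, and under $\rho'$ for $t>1/2$. Under $\rho'$ and for $0\le t<1/2$, we have $\log|Y_t|/(ak)\to\frac12-t$, so $\Psi(Y_t)\to\Phi_{1-t}$. By bounded convergence and Cauchy–Schwarz, we may substitute these limits in (S13).

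This removes the initial term and the interval $[0,\frac12]$ under $\rho'$. The interval $[\frac12,\frac12+\delta]$ contributes $O(\sqrt\delta)$. In every remaining term, (S8) and $\mathbb P(\tau\le1)\le1/k$ show that the mean of $\psi(Y_t)\mathbf 1_{\tau>t}$ is $\Pi\psi+o(1)$. So (S13) equals

$$
\Big[(\Phi_1-F)+D\int_0^1(\Phi_s-F)\,ds+\Lambda D\int_0^{1/2}(\Phi_s-F)\,ds\Big]w\cdot\Pi\psi+o(1).
$$

The bracket vanishes by (S10). This proves (S11).

**The matrix $F$.** Let $\gamma,\varepsilon\to0$. Then $D\to0$, $\Lambda D\to2\lambda\,\mathrm{diag}(0,1)$, and $\Phi_s$ tends to the rotation by $\omega s$, with $\omega=5\pi/3$. Uniformly for $\lambda\in[4,6]$,

$$
F\longrightarrow
\begin{pmatrix}
\frac12&\frac{\sqrt3}2\\[4pt]
\frac{-\sqrt3/2+\lambda(2+\sqrt3)/\omega}{1+\lambda}&\frac{1/2+\lambda/\omega}{1+\lambda}
\end{pmatrix}.
$$

The limit has trace between $0.73$ and $0.76$, and satisfies

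$$
(1+\lambda)\det(I-F)=1-\lambda\Big(\frac{3(2+\sqrt3)}{5\pi}-\frac12\Big).
$$

The constant in parentheses lies between $0.21$ and $0.22$. For all small $\gamma$ and $\varepsilon$, therefore, $\det(I-F)$ is positive at $\lambda=4$ and negative at $\lambda=6$, and $\operatorname{tr}F\in(0.7,0.8)$ throughout. Fix such $\gamma$ and $\varepsilon$.

**Part (a).** For an operator $M$ on $\mathcal V$ with $\|M\|\le2$, define

$$
d_\lambda(M)=\det\big(I-\Pi(I-M\Delta)^{-1}M\Psi\big).
$$

By (S11),

$$
I-M\mathcal T=(I-M\Delta)\big(I-(I-M\Delta)^{-1}M\Psi\Pi\big).
$$

This operator is invertible if $d_\lambda(M)\ne0$ and has a nonzero kernel otherwise. For complex scalars $|z|\le2$, uniformly,

$$
d_\lambda(z)=\det(I-zF)+o(1).
$$

The space $\mathcal V$ does not depend on $\lambda\in[4,6]$, its norms are equivalent, and both forms in (3) are affine in $\lambda$. So $d_\lambda(1)$ is real and continuous in $\lambda$. For large $k$ it is positive at $4$ and negative at $6$, and hence vanishes at some $\lambda_*$. This gives $e\ne0$ with $\mathcal Te=e$.

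At $\lambda_*$ we have $\det(I-F)=o(1)$. The eigenvalues of $F$ are then within $o(1)$ of $1$ and of $\operatorname{tr}F-1\in(-0.3,-0.2)$. By Rouché's theorem, $z=1$ is the only zero of $d_{\lambda_*}$ in $|z|\le2$, and it is simple.

Thus the only singularity of $(I-z\mathcal T)^{-1}$ in this disc is a simple pole at $1$. On $\mathcal V$, the powers $\mathcal T^n$ consequently converge in norm to a nonzero projection onto the fixed vectors. Its kernel is the exceptional subspace in (a).

**Part (b).** Since $d_6(0)=1$ and $d_6(1)<0$, there is a zero $z\in(0,1)$. Then $1/z>1$ is an eigenvalue of $\mathcal T$.

For $s>0$, set $M_s=\frac r{r+s}\mathcal K(s+\mathcal K)^{-1}$. These contractions depend continuously on $s$ and tend to zero as $s\to\infty$. Since $\mathcal K$ is injective, they tend strongly to $I$ as $s\downarrow0$. The Neumann series in $d_6(M_s)$ converges uniformly in $s$, so $d_6(M_s)$ passes continuously from $d_6(1)<0$ to $1$.

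For some $s>0$ there is thus $\varphi\ne0$ with $\varphi=M_s\mathcal T\varphi$. The pair $e(t)=\exp(st)\,\varphi$ and $\tilde e(t)=\frac r{r+s}e(t)$ solves (4).

**Part (c).** Let $\pi$ be the standard Gaussian on $\mathbb R^4$, restricted to $\Omega$. Since $\pi\le C\mu$, we have $H\subset L^2(\pi)$. The semigroup iteration acts on errors by $Qe(z)=\mathbb E_z[e(Z_1);\tau>1]$, which has norm at most one on $L^2(\pi)$.

As $\tau<\infty$ almost surely, $Q^ne\to0$ for bounded $e$, and hence for all $e\in L^2(\pi)$. At a stationary point of $\mathcal J$, (S1) gives $R(f)=0$ almost surely. Conditioning on $Z_0$ yields $e=Qe$, so $e=0$. ∎

**Remark S3 (Scope of Theorem S2).** For $\varepsilon>0$, the sampling law has smooth drift, nondegenerate noise and full support, as required in [2, Prop. S1]. For $\varepsilon=0$, the system is underdamped Langevin dynamics with a quadratic potential. Rescaling time gives an example for any prescribed $T$. The spurious fixed points are weak solutions in $H$, are unbounded in $\xi$, and need not approach the labels at $\partial\Omega$. Those of Theorem S1 are bounded, are twice continuously differentiable, and satisfy the boundary conditions.
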